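# Limits of Concave Updates in the Splitting Metrics Diagonal Bundle Method: Counterexamples and the Order of the Largest Safe Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a null step with a negative linearization error, the splitting metrics diagonal bundle method (SMDB) of Karmitsa, Gaudioso and Joki mixes a negative definite matrix into its metric. We show that the global convergence theorem stated for this method is false, and that no fixed positive fraction of the prescribed mixing weight restores it. For every admissible choice of parameters, the method can stall at a nonstationary point of an arbitrarily small perturbation of a convex polyhedral function of two variables. Under a standard line search safeguard, with a positive distance measure parameter and a null step parameter below 1/2, we then determine how much mixing is possible. A prescribed sequence of positive weights is safe for all semismooth functions with bounded level sets exactly when its infimum is zero. For sharp Lipschitz functions with a sufficiently small modulus of weak convexity, the largest safe weight is the inverse condition number, up to factors depending only on the parameters. All results are in exact arithmetic.

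**Keywords:** Nondifferentiable optimization; nonconvex problems; bundle methods; concave updates; counterexamples

**AMS Subject Classification:** 65K05; 90C26; 90C53

## 1. Introduction

Bundle methods were designed for convex functions, whose linearizations lie below the graph. To apply them to the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathbb R^n \tag{P}$$

with a nonconvex semismooth $f$, one has to decide what to do with a linearization that lies above it.

The variable metric bundle method [10] and its limited memory and diagonal successors [5, 6, 7] shift such linearizations downward. The methods in [3, 4] keep them in a separate bundle. Karmitsa, Gaudioso and Joki [8] carried this separation over to the metric. Their *splitting metrics diagonal bundle method* (SMDB) keeps a positive definite matrix $D^+$ and a negative definite matrix $D^-$. After a null step that reveals concavity, it gives $D^-$ as much weight as positive definiteness permits. Theorem 4.8 of [8] asserts that all accumulation points are stationary if $f$ is semismooth and has bounded level sets.

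We ask how much weight $D^-$ can actually receive. Let $\theta\in[0,1]$ be the fraction of the maximal weight that is used. We prove the following.

- For every $\theta>0$ and all admissible parameters, the method can stall at a nonstationary point. This disproves [8, Theorem 4.8]. The objective can be arbitrarily close to convex, with a sharp minimum and condition number $O(1/\theta)$. Aggregating in the metric of the last direction does not repair the method.
- Assume the line search safeguard of [10], a positive distance measure parameter, and a null step parameter $\varepsilon_R\le1/2$. Then convergence holds if the weights have lower limit zero along every infinite sequence of consecutive null steps. The bound $1/2$ is best possible.
- If also $\varepsilon_R<1/2$, the largest safe weight for sharp functions with condition number at most $\kappa$ and a small modulus of weak convexity is $\Theta(1/\kappa)$.
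- With weights close to the maximal one, the method fails on a test problem of [8], from the standard starting point, in infinitely many dimensions.

We know of no earlier counterexample for the SMDB or bound on its weight. Narrow valleys have been used to defeat the gradient method [1], and BFGS can fail on a convex polyhedral function [11]. Those methods have no null steps, which are the usual protection against such valleys. Our general convergence proof follows the scheme of Vlček and Lukšan [10]. The class of sharp weakly convex functions and its condition number are taken from [2]. That a sharp minimum can absorb small errors is known for subgradient methods [9].

Sections 2 and 3 fix the notation and the algorithm. Section 4 contains the counterexamples and Section 5 the matching convergence results. The test problem is treated in Section 6, and Section 7 gives the conclusions.

## 2. Notations and Background

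We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_D^2=x^\top Dx$, and $A\preceq B$ if $B-A$ is positive semidefinite. All objectives are locally Lipschitz. A point $x$ is *stationary* if the Clarke subdifferential $\partial f(x)$ contains $0$. From semismoothness we need only that $d^\top\xi_j\to f'(x;d)$ whenever $t_j\downarrow0$ and $\xi_j\in\partial f(x+t_jd)$.

The function $f$ is *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex. It is then semismooth, and

$$f(x)\ge f(y)+\xi^\top(x-y)-\tfrac\rho2\|x-y\|^2\qquad\text{for all }\xi\in\partial f(y). \tag{1}$$

It is *$\sigma$-sharp* at $x^*$, where $\sigma>0$, if $f(x)-f(x^*)\ge\sigma\|x-x^*\|$ for all $x$. If $f$ is also $L$-Lipschitz, we call $L/\sigma$ its *condition number*.

## 3. Splitting Metrics Method with Weights

This section restates [8, Algorithm 3.1] with the weight left free. Parameters are *admissible* if they lie in the ranges allowed there:

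$$0<\varepsilon_L<\tfrac12,\quad \varepsilon_L<\varepsilon_R<1,\quad \tfrac12\le t_I<1,\quad\gamma\ge0,\quad0<\mu_{\min}<\mu_{\max},\quad m_c\ge1.$$

**Matrix Updating.** There is a convex list and a concave list, each holding its latest $m_c$ correction pairs $(s,u)$. For a list, put $q_i=\sum s_i^2/\sum s_iu_i$, summing over its pairs. Let $\Pi$ be the projection onto $[\mu_{\min},\mu_{\max}]$, with value $\mu_{\max}$ for an undefined quotient. The diagonal matrices obtained from the two lists are, respectively,

$$D^+_{ii}=\Pi(q_i),\qquad D^-_{ii}=-\Pi(-q_i). \tag{2}$$

The first is the explicit formula of [8], and the second is its concave analogue. The least squares problem in [8] would instead send a negative argument of $\Pi$ to $\mu_{\max}$. Theorem 4.4 covers that convention too.

**Direction Finding.** The direction is $d_k=-H_k\tilde\xi_k$. A *convex direction* has $H_k=D_k^+$ and *weight* $\theta_k=0$. A *concave direction* has

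$$H_k=p_kD_k^++(1-p_k)D_k^-,\qquad \theta_k=(1-p_k)\max_i\left(1+\frac{|(D_k^-)_{ii}|}{(D_k^+)_{ii}}\right). \tag{3}$$

We allow any $\theta_k\in[0,1]$. Then

$$(1-\theta_k)D_k^+\preceq H_k\preceq D_k^+, \tag{4}$$

and $H_k$ is positive definite exactly when $\theta_k<1$. The rule in [8] asks for the smallest $p_k$ giving positive definiteness. This infimum is not attained, so the rule must be read as $\theta_k=1$ or as $\theta_k$ slightly below $1$.

**Serious and Null Steps.** For $t\in(0,1]$ and $\xi^t\in\partial f(x_k+td_k)$, put

$$\alpha^t=f(x_k)-f(x_k+td_k)+t\,d_k^\top\xi^t,\qquad\beta^t=\max\{|\alpha^t|,\gamma\|td_k\|^2\}.$$

The serious step and null step tests are

$$f(x_k+td_k)\le f(x_k)-\varepsilon_Ltw_k, \tag{5}$$

$$d_k^\top\xi^t-\beta^t\ge-\varepsilon_Rw_k. \tag{6}$$

**Aggregation.** Let $m$ be the first index after the latest serious step. The new aggregate pair minimizes $\|\xi\|_D^2+2\beta$, with $D=D_k^+$, over the convex hull of $(\xi_m,0)$, $(\xi_{k+1},\beta_{k+1})$ and $(\tilde\xi_k,\tilde\beta_k)$. A pair $(\tilde\xi,\tilde\beta)$ in this hull is a minimizer if and only if

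$$\tilde\xi^\top D(\xi-\tilde\xi)+\beta-\tilde\beta\ge0\quad\text{for each of the three pairs }(\xi,\beta). \tag{7}$$

The minimizing pair is unique when $D$ is positive definite.

**ALGORITHM 3.1**

*Step 0.* Choose $x_1$ and $\xi_1\in\partial f(x_1)$. Set $D_1^+=I$ and $k=1$.

*Step 1.* Set $m=k$, $(\tilde\xi_k,\tilde\beta_k)=(\xi_k,0)$ and $H_k=D_k^+$.

*Step 2.* Set $d_k=-H_k\tilde\xi_k$ and $w_k=\|\tilde\xi_k\|^2_{D_k^+}+2\tilde\beta_k$. Stop if $w_k=0$.

*Step 3.* Set $\alpha_{k+1}=\alpha^1$. Store $(d_k,\xi^1-\xi_m)$ in the convex list if $\alpha_{k+1}\ge0$, and in the concave list otherwise.

*Step 4.* With $t=1$, test (5) and then (6). If both fail, find $t\in(0,t_I]$ satisfying one of them. Set $\xi_{k+1}=\xi^t$ and $\beta_{k+1}=\beta^t$.

*Step 5 (serious step).* If (5) was accepted, set $x_{k+1}=x_k+td_k$, compute $D_{k+1}^+$ by (2), increase $k$ and go to Step 1.

*Step 6 (null step).* Set $x_{k+1}=x_k$ and aggregate. Compute $D_{k+1}^+$ by (2) if $k=m$ and $\alpha_{k+1}\ge0$; otherwise keep $D_k^+$. The next direction is convex if $\alpha_{k+1}\ge0$ and concave otherwise. Increase $k$ and go to Step 2.

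A run *stalls at $x$* if it is infinite and all but finitely many of its iterations are null steps at $x$.

## 4. Failure of Global Convergence

The test (6) concerns $H_k$, whereas progress in the aggregation is measured by $D_k^+$. The proof of [8, Lemma 4.7] appeals to an argument in [10] that needs these matrices to agree. Our examples exploit the difference.

We first construct a family of objectives (Lemma 4.1) and describe the steps taken on it (Lemma 4.2). Theorem 4.3 is the main counterexample, and Theorem 4.4 treats two variants of the method.

Fix admissible parameters. Choose $\nu\in(\mu_{\min},\mu_{\max})$, with $\nu>1$ if $\mu_{\max}>1$. Choose $\nu'>\max\{1,\mu_{\max}\}$ so that

$$\omega_1=\frac{\nu'}{\nu'-1},\qquad\omega_2=\frac{\nu}{\nu-1}$$

have a positive sum. This is automatic if $\mu_{\max}>1$, and otherwise holds for $\nu'$ near $1$. Put

$$\bar D=\operatorname{diag}(\mu_{\max},\nu),\qquad v=(1,1),\qquad g=\pm(\nu,-\mu_{\max}),\qquad\Delta=\mu_{\max}-\nu.$$

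Since $v^\top\bar Dg=0$,

$$\|g+\lambda v\|_{\bar D}^2=\|g\|_{\bar D}^2+\lambda^2\|v\|_{\bar D}^2. \tag{8}$$

For $M\ge T>\mu_{\max}$, define

$$a=g+Tv,\qquad b=g-Mv,\qquad c=(\omega_1a_1,\omega_2a_2),$$

$$K=\tfrac12\min\{\|c\|^2,\;c^\top(c-a)\},\qquad R=\|c\|+\mu_{\max}\|a\|+1.$$

As $\omega_i(\omega_i-1)>0$, the number $K$ is positive and of order $T^2$. Moreover, $c/T\to(\omega_1,\omega_2)$ as $T\to\infty$, and $\omega_1\ne\omega_2$. We therefore always take $T$ so large that $v^\top c>0$, $\|a\|\ge\|g\|$, and $c$ is parallel neither to $v$ nor to any $b$ with $M\ge T$.

Let $\psi(x)=\|x\|^2/2$ for $\|x\|\le R$, and $\psi(x)=R\|x\|-R^2/2$ otherwise. For $\rho>0$, set

$$f=h-\rho\psi,\qquad h(x)=\max\{a^\top x,\;b^\top x,\;c^\top x-K,\;-g^\top x-3R\|g\|\}. \tag{9}$$

The last piece is inactive for $\|x\|\le R$, because $\max\{a^\top x,b^\top x\}\ge g^\top x$.

**LEMMA 4.1** *For fixed $T$ there are $\sigma,C>0$ such that, for all $M\ge T$ and $\rho\le\sigma/R$, the function $f$ is $\rho$-weakly convex, $CM$-Lipschitz and $\sigma$-sharp at a point $x^*$. It has no other stationary point.*

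*Proof.* We claim that the six segments joining the slopes $a,b,c,-g$ have distance at least $2\sigma$ from the origin, for some $\sigma>0$ independent of $M$.

The segment $[a,b]$ lies on the line $g+\mathbb Rv$, which misses $0$. The segment $[a,-g]$ has linearly independent endpoints. The first coordinate is positive on $[a,c]$. On $[c,-g]$, either the first coordinate or the inner product with $v$ is positive, according to the sign of $g$. Finally, for $\ell\in\{c,-g\}$ the distance to $[b,\ell]$ is at least $|\det(b,\ell)|/\|b-\ell\|$. This is positive and continuous in $M$, with a positive limit as $M\to\infty$. The claim follows.

The origin is interior to the triangle with vertices $a,b,-g$, so $h$ has a minimizer $x^*$. The set $\partial h(x^*)$ contains $0$ and is the convex hull of some of the slopes. By the claim, it contains the disc of radius $2\sigma$ about $0$. Thus $h$ is $2\sigma$-sharp, and its subgradients at other points have norm at least $2\sigma$. The assertions follow because $\psi$ is continuously differentiable and $R$-Lipschitz, and $\frac12\|\cdot\|^2-\psi$ is convex. ∎

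We start the method from

$$x_1=\frac{c+z}{1+\rho},\qquad\text{where }\|z\|<\rho,\quad v^\top z>0. \tag{10}$$

In this section, $o(1)$ refers to $\rho\to0$ with $T$ and $M$ fixed. It is uniform in $z$, in the iteration index and in the weights. A point $y$ with $\|y\|\le R$ is an *$a$-point* or a *$b$-point* if only the corresponding piece of $h$ is active there.

**LEMMA 4.2** *Fix $\delta,R_0>0$. The following statements hold for sufficiently small $\rho$.*

*(i) The first step is serious, $x_2=z$, $\xi_2=a-\rho z$, and $D:=D_2^+=\operatorname{diag}(\mu_{\max},\nu+o(1))$.*

*(ii) At a trial point $y=z+d$, the linearization error and the correction vector are*

$$\begin{aligned}\alpha&=-\tfrac\rho2\|d\|^2,& u&=-\rho d&&\text{at an $a$-point},\\ \alpha&=(T+M)v^\top z-\tfrac\rho2\|d\|^2,\quad& u&=-(T+M)v-\rho d\quad&&\text{at a $b$-point}.\end{aligned}$$

*(iii) Suppose that $M\delta\ge C_T:=R(2\|g\|+\|a\|+\|c\|)+\gamma R^2+1$. If $\|d\|\le R-1$ and $v^\top d\le-\delta$, then $z+d$ is a $b$-point and gives a null step with $t=1$.*

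*(iv) Suppose that $T$ is sufficiently large, depending only on $\delta$, $R_0$ and the parameters. If $\|d\|\le R_0$ and $v^\top d\ge\delta/2$, then $z+d$ is an $a$-point and gives a null step with $t=1$.*

*Proof.* Since $\|c\|^2-K>a^\top c>b^\top c$, we have $\xi_1=c-\rho x_1$. The first trial point is therefore $z$, which is an $a$-point. The decrease is $\|c\|^2-K+o(1)$, while $w_1=\|c\|^2+o(1)$. So (5) holds. Also $\alpha_2=c^\top(c-a)-K+o(1)>0$, and the pair enters the convex list. Its quotients $c_i/(c_i-a_i)+o(1)$ equal $\nu'+o(1)$ and $\nu+o(1)$. This proves (i).

At an $\ell$-point $y$, where $\ell\in\{a,b\}$, the gradient is $\ell-\rho y$. Substitution gives (ii). It also shows that $f(y)-f(z)$ and $d^\top\nabla f(y)$ both equal $\ell^\top d+o(1)$, and that $\beta^1=\gamma\|d\|^2+o(1)$. Thus (5) fails and (6) holds, for any $w_k\ge0$, once

$$\ell^\top d\ge\gamma\|d\|^2+1.$$

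In (iii), $b^\top d\ge M\delta-R\|g\|$. This gives the last inequality, and makes the $b$-piece exceed the other pieces at $y$. In (iv), $a^\top d\ge T\delta/2-R_0\|g\|$ and $v^\top y>0$. Furthermore $c^\top y-K<0$, because $\|c\|=O(T)$ and $K$ has order $T^2$. ∎

As long as all later trial points are $a$-points or $b$-points and give null steps, each aggregate is a convex combination of their gradients and $\xi_2$. Hence

$$\tilde\xi_k=g+\lambda v+o(1)\qquad\text{for some }\lambda\in[-M,T]. \tag{11}$$

Given $\theta\in(0,1]$, we define $\delta$ by

$$2\delta=\frac{\theta\mu_{\min}^2\Delta}{\mu_{\min}+\mu_{\max}}.$$

By (3), every concave direction with $\theta_k\ge\theta$ then satisfies

$$(1-p_k)\mu_{\min}\Delta\ge2\delta. \tag{12}$$

**THEOREM 4.3** *For all admissible parameters there is $C_2>0$ with the following property. Let $\theta\in(0,1]$. For every sufficiently small $\rho>0$ there are*

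- *a $\rho$-weakly convex, $L$-Lipschitz, $\sigma$-sharp function $f:\mathbb R^2\to\mathbb R$ with $L/\sigma\le C_2/\theta$, whose minimizer is its only stationary point, and*
- *a nonempty open set of starting points,*

*such that every run from this set whose concave directions have weights in $[\theta,1]$ stalls at a nonstationary point. No line search occurs. The numbers $L,\sigma$ and an upper bound on $f(x_1)-\min f$ are independent of $\rho$.*

*Proof.* Take $g=(\nu,-\mu_{\max})$ and fix $T$ depending only on the parameters. Set $M=\max\{T,C_T/\delta\}$, so that $M=O(1/\theta)$. Lemma 4.1 gives the properties of $f$. Use the starting points (10) with

$$0<(T+M)v^\top z<\rho\delta^2/4. \tag{13}$$

We prove by induction that, for every $k\ge2$,

$$\|d_k\|\le R-1,\qquad v^\top d_k\le-\delta,\qquad(d_k)_1<0. \tag{14}$$

By Lemma 4.2, (14) makes iteration $k$ a null step at a $b$-point. It also gives $\|d_k\|^2\ge\delta^2/2$, so that $\alpha_{k+1}<0$ by (13).

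For $k=2$ we have $d_2=-\bar Da+o(1)$ and $v^\top d_2=-T\|v\|_{\bar D}^2+o(1)$, so (14) holds. Suppose that it holds for $2,\dots,k-1$. Then $D_k^+=D$ and direction $k$ is concave. Apply (7) to the pair $(\xi_2,0)$ and use (11). This gives

$$\lambda(T-\lambda)\|v\|_{\bar D}^2+o(1)\ge\tilde\beta_k\ge0.$$

The negative part of $\lambda$ is therefore $o(1)$, and we may take $\lambda\in[0,T]$ in (11). In particular, $\|d_k\|\le\mu_{\max}\|a\|+o(1)\le R-1$.

Write $N=-D_k^-$. Every pair in the concave list has $s_1<0$ and $u_1<0$. Thus $N_{11}=\mu_{\min}\le N_{22}$ by (2), and

$$v^\top Ng=\mu_{\min}\nu-N_{22}\mu_{\max}\le-\mu_{\min}\Delta.$$

Using $v^\top Dg=o(1)$, $H_k\succeq0$ and (12), we obtain

$$v^\top d_k=(1-p_k)v^\top Ng-\lambda v^\top H_kv+o(1)\le-2\delta+o(1)\le-\delta.$$

Finally, $p_k>0$, $D_{11}>D_{22}$ and $N_{11}\le N_{22}$ imply $(H_k)_{11}>(H_k)_{22}\ge0$. Hence $(d_k)_1=-(H_k)_{11}(\nu+\lambda+o(1))<0$. This proves (14).

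By (8) and (11), $w_k\ge\|g\|_{\bar D}^2+o(1)$, so the run never stops. It stalls at $z$, where $\nabla f(z)=a-\rho z\ne0$. ∎

*Remark 1.* The theorem covers the semidefinite reading of the rule in [8] and every fixed relative margin. It also covers the choice of the smallest $p_k$ with $H_k\succeq\mu_{\min}I$. Indeed, (4) then gives $\theta_k\ge1-\mu_{\min}/\nu+o(1)$. The proof is unchanged if the aggregation uses all subgradients collected since the last serious step.

**THEOREM 4.4** *Fix admissible parameters and $\theta\in(0,1]$. Let $\Pi$ in (2) send negative arguments to any one fixed number in $[\mu_{\min},\mu_{\max}]$. Consider either*

*(a) Algorithm 3.1 with this convention, or*

*(b) the same algorithm with $H_k$ replacing $D_k^+$ in $w_k$ and in the aggregation at iteration $k$.*

*In each case there are a function (9) and a nonempty open set of starting points from which every run with concave weights in $[\theta,1]$ stalls at a nonstationary point.*

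*Proof.* Put $R_0=3\mu_{\max}\|g\|$. Fix $T$ so large that Lemma 4.2(iv) applies and $\|\bar Da\|>2R_0$. We write $\approx$ for equality up to an error that can be made uniformly as small as desired by taking first $M$ large and then $\rho$ small. Use (10) with

$$\rho R_0^2/2<(T+M)v^\top z<\rho R_0^2.$$

By Lemma 4.2, iteration 2 is a null step at a $b$-point with $\alpha_3<0$. For later nonzero steps of length at most $R_0$, the linearization error is negative at $a$-points and positive at $b$-points.

In the first aggregation, giving $\xi_3$ the multiplier $T/(T+M)$ yields a value at most

$$\|g\|_{\bar D}^2+2\gamma R^2T/M+o(1). \tag{15}$$

Hence $\tilde\xi_3\approx g$ by (8) and (11).

As long as all further concave pairs come from $a$-points, $D_k^-$ is a multiple of $I$. To see this, note that while the pair from iteration 2 is stored, both sums $\sum s_iu_i$ are positive for small $\rho$. Afterwards each quotient is $-1/\rho$ or undefined, and $D_k^-=-\mu_{\max}I$.

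(a) Take $g=(-\nu,\mu_{\max})$, so that $v^\top g=\Delta$. If direction $k\ge3$ is concave and $\tilde\xi_k\approx g$, then $\|d_k\|\le R_0$, and (12) gives $v^\top d_k\ge\delta$. The iteration is a null step at an $a$-point, and the next direction is concave. Since $w_{k+1}\le w_3$, the bound (15) again gives $\tilde\xi_{k+1}\approx g$. The run stalls by induction.

(b) Take $g=(\nu,-\mu_{\max})$. Suppose that direction $k\ge3$ is concave and $\tilde\xi_k\approx g$, and write $H=H_k$. By (12), $v^\top Hg\ge\delta$ and $v^\top d_k\le-\delta$. Also $\|d_k\|\le R_0$. The iteration is a null step at a $b$-point, and the next direction is convex.

Since $\delta\le v^\top Hg\le\nu\,v^\top Hv$ and $v^\top Hv\le2\mu_{\max}$, we have $v^\top Hv\ge\delta/\nu$ and

$$\lambda_H:=-\frac{v^\top Hg}{v^\top Hv}\in\Big[-\nu,\,-\frac{\delta}{2\mu_{\max}}\Big].$$

Write $\tilde\xi_{k+1}=g+\lambda v+o(1)$ and $A=(\lambda-\lambda_H)v^\top Hv$. Condition (7) in the metric $H$, applied to $\xi_2$ and $\xi_{k+1}$, gives

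$$(T-\lambda)A\ge\tilde\beta_{k+1}+o(1),\qquad(M+\lambda)A\le\gamma R_0^2+o(1).$$

The first inequality gives $A\approx0$ if $\lambda\le\lambda_H$. The second does so if $\lambda>\lambda_H$. Thus $\lambda\approx\lambda_H$, and then the first gives $\tilde\beta_{k+1}\approx0$.

Consequently $\|d_{k+1}\|\le R_0$ and

$$v^\top d_{k+1}\approx-\lambda_H\|v\|_{\bar D}^2\ge\frac\delta2\Big(1+\frac{\nu}{\mu_{\max}}\Big).$$

Iteration $k+1$ is therefore a null step at an $a$-point, and direction $k+2$ is concave. As $g$ lies between $a$ and $g+\lambda_Hv$, the aggregation in the metric $D$ has a candidate of value $\approx\|g\|_{\bar D}^2$. By (8), $\tilde\xi_{k+2}\approx g$.

The errors do not accumulate, because $\tilde\xi_k\approx g$ was used only to obtain $v^\top d_k\le-\delta$ and $\|d_k\|\le R_0$. The two kinds of null step alternate forever. All directions are nonzero, so $w_k>0$ throughout. ∎

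## 5. Global Convergence with Restricted Weights

Throughout this section we make two assumptions.

**ASSUMPTION 1** The function $f$ is semismooth, and the level set $\{x\mid f(x)\le f(x_1)\}$ is bounded.

**ASSUMPTION 2** We have $\gamma>0$. There are $t_{\min},\varepsilon_A>0$ such that each serious step satisfies $t\ge t_{\min}$ or $\beta^t\ge\varepsilon_Aw_k$.

*Remark 2.* The condition on serious steps is the safeguard in the line search of [10], to which [8] refers. The usual argument shows that it can be met for any direction. Take $t_{\min}\le t_I$ and $\varepsilon_L<\varepsilon_T<\varepsilon_R-\varepsilon_A$, and put

$$\chi(t)=f(x_k+td_k)-f(x_k)+\varepsilon_Ttw_k.$$

If $\chi(t_I)\le0$, accept $t_I$. Otherwise bisection gives $t_j\downarrow t^*$ with $\chi(t_j)>0=\chi(t^*)$. Semismoothness yields $\lim d_k^\top\xi^{t_j}\ge-\varepsilon_Tw_k$. If (6) fails at every $t_j$, then eventually $\beta^{t_j}>\varepsilon_Aw_k$. This forces $t^*>0$, so (5) eventually holds as well.

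Lemma 5.1 reduces convergence to the exclusion of stalling, and Lemma 5.2 measures the effect of the weight in a stall. We then treat general functions in Theorem 5.3 and sharp functions in Theorem 5.5.

Put $\underline\mu=\min\{1,\mu_{\min}\}$ and $\bar\mu=\max\{1,\mu_{\max}\}$. The vectors $\xi_m$ are bounded by Assumption 1. Within a sequence of null steps, $w_{m+1}\le(\bar\mu/\underline\mu)w_m$, and $w_k$ is nonincreasing for $k>m$. Hence all aggregates, directions, trial points and computed subgradients are bounded.

**LEMMA 5.1** *Let $\bar x$ be nonstationary. There are $r,\underline w>0$ such that $w_k\ge\underline w$ whenever $\|x_k-\bar x\|\le r$. If $\bar x$ is an accumulation point of the run, then the run stalls at $\bar x$.*

*Proof.* By separation and upper semicontinuity of $\partial f$, there are a unit vector $e$ and $r,\eta>0$ such that $e^\top\xi\ge\eta$ for all subgradients at points within $2r$ of $\bar x$. Let $G$ bound the computed subgradients, and let $\|x_k-\bar x\|\le r$.

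The aggregate pair is a convex combination of $(\xi_m,0)$ and the pairs from the subsequent null steps. Let $\pi$ be the total multiplier of the trial points farther than $r$ from $x_k$. Then

$$\tilde\beta_k\ge\gamma r^2\pi,\qquad\|\tilde\xi_k\|\ge\eta-(\eta+G)\pi.$$

These inequalities bound $w_k$ away from zero.

Boundedness also gives $\beta^t\le Ct$ for some $C$. Every serious step from such an $x_k$ thus decreases $f$ by at least $\varepsilon_L\underline w\min\{t_{\min},\varepsilon_A\underline w/C\}$. There can be only finitely many of these steps. If $\bar x$ is an accumulation point, the total number of serious steps is therefore finite, and the last iterate is $\bar x$. ∎

**LEMMA 5.2** *Suppose that a run stalls, and let $D$ be the final value of $D_k^+$. Then, as $k\to\infty$,*

$$\tfrac12\|\tilde\xi_k\|_D^2+\tfrac12w_k\le\beta_{k+1}-d_k^\top\xi_{k+1}+\theta_k\|\tilde\xi_k\|_D\|\xi_{k+1}\|_D+o(1), \tag{16}$$

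$$\tfrac12\|\tilde\xi_k\|_D^2+(\tfrac12-\varepsilon_R)w_k\le\theta_k\|\tilde\xi_k\|_D\|\xi_{k+1}\|_D+o(1). \tag{17}$$

*Proof.* Put $E_k=\|\tilde\xi_k\|_D^2+\tilde\beta_k-\tilde\xi_k^\top D\xi_{k+1}-\beta_{k+1}$. Moving the aggregate a fraction $\lambda\in(0,1]$ towards the new pair shows that

$$w_{k+1}\le w_k-2\lambda E_k+C\lambda^2\qquad(k>m),$$

with $C$ independent of $k$ and $\lambda$. Since $(w_k)$ converges and $\lambda$ is arbitrary, $\limsup E_k\le0$. By (4) and the Cauchy–Schwarz inequality,

$$\tilde\xi_k^\top D\xi_{k+1}=-d_k^\top\xi_{k+1}+\tilde\xi_k^\top(D-H_k)\xi_{k+1}\le-d_k^\top\xi_{k+1}+\theta_k\|\tilde\xi_k\|_D\|\xi_{k+1}\|_D.$$

This proves (16), and (6) then gives (17). ∎

**THEOREM 5.3** *Let Assumptions 1 and 2 hold, and let $\varepsilon_R\le1/2$. Suppose that $\liminf\theta_k=0$ if the run stalls. Then the run stops at a stationary point, or it is infinite and all its accumulation points are stationary.*

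*Proof.* By Lemma 5.1, it suffices to prove that $\liminf w_k=0$ in a stall. Along a subsequence with $\theta_k\to0$, inequality (17) gives $\tilde\xi_k\to0$. For $k>m+1$, condition (7) gives $0\le\tilde\beta_k\le\tilde\xi_k^\top D\xi_m$. Thus $w_k\to0$ along the subsequence. ∎

In particular, under these assumptions the SMDB is repaired by forcing a convex direction after any fixed number of consecutive concave ones.

**COROLLARY 5.4** *Let Assumption 2 hold and let $\varepsilon_R\le1/2$. Give the $j$th direction in each block of consecutive concave directions a prescribed weight $\vartheta_j\in(0,1]$. The conclusion of Theorem 5.3 holds for all problems satisfying Assumption 1 if and only if $\inf_j\vartheta_j=0$.*

*Proof.* If the infimum is positive, apply Theorem 4.3. Otherwise $\liminf\vartheta_j=0$. A stall has either infinitely many convex directions or an infinite block of concave ones, so Theorem 5.3 applies. ∎

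*Remark 3.* Neither $\varepsilon_R\le1/2$ nor $\gamma>0$ can be dropped from Theorem 5.3, even if all weights are zero. Take $n=1$, $x_1=0$, $f(0)=0$ and $f'(0)=1$. By Hermite interpolation, each set of data below is realized by a coercive polynomial.

If $\gamma=0$, prescribe $f(-1)=1$ and $f'(-1)=-1$. Then $\beta_2=0$ and $w_2=0$, so the method stops at the nonstationary point $0$.

If $\varepsilon_R>1/2$, choose $\tau\in(0,1)$ with $\varepsilon_R(2-\tau)\ge1$ and $\gamma\tau\le1$. Choose $B$ with $B\tau\ge\gamma$ and $B(1-\tau)\ge1$, and prescribe

$$f(-1)=B-1+B\tau,\quad f'(-1)=1-B,\quad f(-\tau)=\tau,\quad f'(-\tau)=0.$$

The first step is null, with $\alpha_2=-B\tau$. It gives the aggregate $(\tau,\tau-\tau^2)$ and $w_2=\tau(2-\tau)$. The next trial point is $-\tau$, where $\beta^1=\tau$, (5) fails and (6) holds. By (7) the aggregate does not change, so the run stalls at $0$.

We now turn to well-conditioned problems. Let $\mathcal S(\kappa)$ consist of the pairs $(f,x_1)$, in any dimension, such that $f$ is $L$-Lipschitz, $\rho$-weakly convex and $\sigma$-sharp at some $x^*$, with

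$$L/\sigma\le\kappa,\qquad\rho\le\gamma,\qquad4\rho\,(f(x_1)-f(x^*))\le\sigma^2.$$

Let $\theta^*(\kappa)$ be the supremum of those $\theta\in[0,1]$ for which every run on $\mathcal S(\kappa)$ with all weights at most $\theta$ stops at $x^*$ or converges to it.

**THEOREM 5.5** *Let Assumption 2 hold and let $\varepsilon_R<1/2$. There are $C_1,C_2>0$, depending only on the parameters, such that*

$$\frac{C_1}\kappa\le\theta^*(\kappa)\le\frac{C_2}\kappa\qquad\text{for all }\kappa\ge1.$$

*Proof.* The upper bound is trivial for $\kappa<C_2$. Otherwise it follows from Theorem 4.3 with $\theta=C_2/\kappa$ and small $\rho$.

For the lower bound, suppose that $\theta_k\le C_1\sigma/L$ for all $k$. We choose $C_1\le1/2$ during the proof. If $x$ is in the initial level set and $r=\|x-x^*\|$, then $\rho r\le\sigma/4$. If $x$ is also stationary, (1) gives $\sigma r\le\rho r^2/2$, and so $x=x^*$; this observation is from [2]. By Lemma 5.1, it remains to exclude a stall at a point $x\ne x^*$, where $w_k\ge\underline w>0$.

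By (17), for large $k$,

$$\tfrac14(1-2\varepsilon_R)w_k\le C_1\bar\mu\sigma\|\tilde\xi_k\|.$$

We also have $w_k\ge\underline\mu\|\tilde\xi_k\|^2$ and, by (4), $\frac12\underline\mu\|\tilde\xi_k\|\le\|d_k\|\le\bar\mu\|\tilde\xi_k\|$. Hence, with $C$ depending only on $\varepsilon_R,\underline\mu,\bar\mu$,

$$\|\tilde\xi_k\|+\|d_k\|\le CC_1\sigma,\qquad w_k\le CC_1\sigma\|d_k\|. \tag{18}$$

We next show that $x$ is close to $x^*$ compared with the step length. Consider a pair $(\xi,\beta)$ entering the aggregate, computed at a point $y$. From (1) and $\rho\|y-x\|^2\le\beta$ we get

$$f(x^*)\ge f(x)+\xi^\top(x^*-x)-2\beta-\rho r^2.$$

Average these inequalities and put $F=f(x)-f(x^*)$. If $CC_1\le1/4$, then

$$F\le\|\tilde\xi_k\|r+2\tilde\beta_k+\rho r^2\le\sigma r/2+w_k\le F/2+w_k.$$

Thus $\sigma r\le F\le2w_k$, and sharpness gives

$$f(x+d_k)-f(x)\ge\sigma(\|d_k\|-r)-F\ge\sigma\|d_k\|-4w_k.$$

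By (1), $\alpha^1\ge-\frac\gamma2\|d_k\|^2$, and hence $\beta^1-\alpha^1\le\frac32\gamma\|d_k\|^2$. If $CC_1(4+\frac32\gamma)\le\frac12$, then (18) yields

$$d_k^\top\xi^1-\beta^1=f(x+d_k)-f(x)+\alpha^1-\beta^1\ge\tfrac12\sigma\|d_k\|.$$

So the null step is accepted with $t=1$, and (16) gives

$$\tfrac12\underline w\le-\tfrac12\sigma\|d_k\|+C_1\bar\mu\sigma\|\tilde\xi_k\|+o(1).$$

For $C_1\le\underline\mu/(4\bar\mu)$, the first two terms on the right have a nonpositive sum. This is a contradiction. ∎

## 6. Failure on a Standard Test Problem

The functions in Section 4 were built for the purpose. Stalling also occurs on Problem 6 ("number of active faces") of the test set [5] used in [8]:

$$f(x)=\max\Big\{\ln\Big(1+\Big|\sum_{i=1}^nx_i\Big|\Big),\ \max_{1\le i\le n}\ln(1+|x_i|)\Big\}.$$

Its minimum is $0$. The standard starting point is $(1,\dots,1)$, where $f=\ln(n+1)$. We use the parameters of [8]: $\mu_{\min}=10^{-10}$, $\mu_{\max}=1$, $\varepsilon_L=\gamma=10^{-4}$ and $\varepsilon_R=1/4$.

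**THEOREM 6.1** *Let $n\ge1000$, and let the fractional part of $\frac n2+\frac14\ln n$ lie in $[0.7,0.9]$. Suppose that all concave directions have weights in $[1-10^{-5},1)$. With the above starting point and parameters, Algorithm 3.1 stalls at a nonstationary point $x$ with*

$$f(x)>\tfrac12\ln n-2.3.$$

The condition on $n$ holds for infinitely many $n$, including $10^3$ and $10^5$.

*Proof.* Put $e=(1,\dots,1)/\sqrt n$. At a multiple of $e$ with coordinate sum $S\ne0$, write $r=(1+|S|)/\sqrt n$. There $f=\ln(r\sqrt n)$ and $\nabla f=\operatorname{sign}(S)\,e/r$.

*Serious steps.* While the trial sums are positive, strict concavity along the line makes every step serious, with a negative linearization error. The convex list stays empty, so $D_k^+=I$ and $r_{k+1}=r_k-1/r_k$. Thus $\zeta_k=r_k^2$ satisfies

$$\zeta_1=(n+1)^2/n,\qquad\zeta_{k+1}=\zeta_k-2+1/\zeta_k.$$

For $\Phi(\zeta)=\frac\zeta2+\frac14\ln\zeta$ and $\zeta_k>1$,

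$$0\le\Phi(\zeta_k)-\Phi(\zeta_{k+1})-1=\sum_{i\ge2}\frac1{2i\zeta_k^i}\le\frac1{4\zeta_k(\zeta_k-1)}.$$

Let $J$ be the first index with $\Phi(\zeta_J)<4$. The earlier $\zeta_k$ exceed $7$ and are spaced by more than $1$, so these errors sum to at most $1/24$. Also, $\Phi(\zeta_1)$ exceeds $\frac n2+1+\frac14\ln n$ by less than $1/n$. Therefore $\Phi(\zeta_J)\in[3.658,3.901]$, and $\zeta_J\in[6.38,6.85]$.

The recursion is increasing for $\zeta>1$. The next four terms therefore lie in

$$[4.536,4.996],\quad[2.756,3.197],\quad[1.118,1.510],\quad[0.0124,0.173].$$

Put $m=J+4$ and $r=r_m$. Then $r>0.11>3/\sqrt n$. All sums so far are indeed positive, and $f(x_m)>\frac12\ln n-2.3$.

*The first null step.* The next trial sum is negative, with $r'=1/r-r+2/\sqrt n$ in place of $r$. We have $1-r^2<rr'<1$ and $r^2<r/r'<0.21$. So $f$ increases, and

$$\alpha_{m+1}=\ln(r/r')+1/(rr')<\ln0.21+1.21<-0.35.$$

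Since $w_m=1/r^2<81$, we get $\beta:=\beta^1=|\alpha_{m+1}|\le\ln w_m-1<4$. Also $d_m^\top\xi^1=1/(rr')>1$. The test (6) holds because $\ln w_m-2\le w_m/4$. Aggregation gives

$$\tilde\xi=\tau e,\qquad\tilde\beta=\tau(1/r-\tau),\qquad\text{where }\tau=\frac{\beta}{1/r+1/r'}<4r<\frac1r.$$

In particular, $w_{m+1}\ge\tau/r$.

*The remaining steps.* Suppose that this is the current aggregate and that the direction is concave. All correction vectors are multiples of $e$, so $D_k^-$ is a multiple of $I$ and $H_k=(1-\theta_k)I$. Put $\eta=(1-\theta_k)\tau/r$. Then $0<\eta\le10^{-5}\min\{4,w_k\}$.

The trial point has a positive sum, with $r(1-\eta)$ in place of $r$. The decrease is $-\ln(1-\eta)\le2\eta<\varepsilon_Lw_k$, so (5) fails. We have $\alpha_{k+1}<0$, $d_k^\top\xi^1\ge-2\eta$ and $\beta^1\le2\eta$, so (6) holds. Finally,

$$\tilde\xi^\top\xi_{k+1}\ge\tilde\xi^\top\xi_m=\tau/r=\|\tilde\xi\|^2+\tilde\beta.$$

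By (7) the aggregate is unchanged, and the next direction is concave. The run stalls at $x_m$. ∎

*Remark 4.* The code used in [8] is reported to solve this problem for $n=10^3$ and to fail for $n=10^5$. Theorem 6.1 concerns the stated algorithm in exact arithmetic and makes no claim about that code. For weights very close to $1$, rounding can change the sign of the linearization error.

## 7. Conclusions

The convergence theorem for the SMDB fails for every admissible choice of parameters, on functions arbitrarily close to convex ones. It still fails if the concave weight is reduced by any fixed positive factor, or if aggregation uses the metric of the last direction.

With the standard line search safeguard, $\gamma>0$ and $\varepsilon_R\le1/2$, a periodic convex direction or a vanishing weight restores stationarity of the accumulation points. For $\varepsilon_R<1/2$, the largest safe weight on the class $\mathcal S(\kappa)$ has order $1/\kappa$. The constants in this estimate are independent of the dimension, but they can be far apart when $\mu_{\max}/\mu_{\min}$ is large. We have not analysed the Armijo-type and nonmonotone implementations that are also tested in [8].
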